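# The algebraic degree of continuous methods for extreme and interior eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how complicated a continuous method must be in order to compute the $k$th eigenvalue of a generic real symmetric $n\times n$ matrix. The methods considered are ordinary differential equations (ODEs) given by algebraic formulas in any number of variables. They must have an exponentially stable equilibrium, and every such equilibrium must give the right answer. Complexity is measured by the algebraic degree, which counts the algebraic conjugates of these equilibria.

The least degree is exactly $n$ times the least number of affine subspaces of $\mathbb F_2^{\,n-1}$ whose union is the set of vectors of weight $k-1$. It is attained by an ODE that converges from almost every starting point. The least degree is $n$ for an extreme eigenvalue and $2^{n/2+O(\log n)}$ for the median. Likewise, detecting an eigenvalue in a given interval requires degree $n+1$, while counting the eigenvalues there requires degree $(3/2)^{n+O(\log n)}$. We also show that an even merit function of one unit vector, analytic in the matrix, can single out the $k$th eigenvector of all matrices with simple spectrum only if $k=1$, $k=n$ or $(n,k)=(3,2)$.

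*AMS classification:* 65F15; 14P10; 34D20; 68Q17

*Keywords:* Continuous method; Interior eigenvalue; Variational principle; Algebraic degree

## 1. Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, $n\ge2$. For $A\in\mathcal S$ we write
$$Au_i=\lambda_iu_i,\qquad \lambda_1\le\cdots\le\lambda_n,\tag{1.1}$$
with orthonormal $u_i$. A statement holds for *generic* $A$ if it holds outside the zero set of a nonzero polynomial. We consider two problems. The first is to compute $\lambda_k$ for a prescribed index $k$. The second is to obtain information about
$$\nu(A)=\#\{i: a\le\lambda_i\le b\}\tag{1.2}$$
for a prescribed interval with $a<b$.

A continuous method solves such a problem by letting an ODE settle at an equilibrium (see [4–6]). Golub and Liao [10] gave two methods whose state is a single vector. The first minimizes a shifted Rayleigh quotient and finds $\lambda_1$. The second replaces $A$ by $(A-aI)(A-bI)$ and decides whether $\nu(A)>0$. In both cases every local minimizer is global, and almost every starting point leads to the answer.

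The second method has to be told where to look. It gives neither the index of the eigenvalue it finds nor the number of eigenvalues in the interval. The classical way to reach a prescribed index is to work with $k$ vectors, as in the Courant–Fischer principle and Brockett's flow [4]. It is natural to ask whether a better merit function, a self-adjusting interval or some hidden variables could make $\lambda_k$ as simple as $\lambda_1$.

The same question arises for excited states in quantum chemistry, where the lack of a variational principle for an individual state is a familiar obstacle [8]. Shea and Neuscamman [15] proved an impossibility result there, but it concerns the size consistency of functions of the energy and the variance. McMullen's theorem [13] rules out generally convergent rational root-finding iterations in one complex variable, for polynomials of degree at least four. We know of no earlier lower bound that depends on the index $k$ and allows arbitrary auxiliary variables.

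In this paper, we answer the question for methods that are given by algebraic formulas and whose exponentially stable equilibria exist and are all correct for generic $A$ (Section 2). We measure a method by its algebraic degree, as is customary in polynomial optimization [14]. The least degree is determined exactly, in terms of a covering number, for every $k$ and for every function of $\nu(A)$ (Section 3). Table 1 lists some values.

**Table 1.** Least degree of an algebraic method

| Task | Least degree |
|---|---|
| $\lambda_1$ or $\lambda_n$ | $n$ |
| Decide whether $\nu(A)>0$ | $n+1$ |
| $\lambda_k$, with $k$ fixed | of order $n^k$ |
| The median eigenvalue | $2^{n/2+O(\log n)}$ |
| $\lambda_{\lceil n/3\rceil}$ | $(3/2)^{n+O(\log n)}$ |
| Compute $\nu(A)$ | $(3/2)^{n+O(\log n)}$ |

The methods of [10] turn out to be optimal within a factor of two. We then deduce limits on methods built from a few eigenvectors, including smooth merit functions that need not be algebraic (Section 4). The scope of the results is discussed last (Section 5).

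Two ingredients come from elsewhere. The lower bounds rest on the theory of fans in real algebraic geometry, which Bröcker used to study sets defined by simultaneous strict inequalities [1,3]. We prove the version we need directly. The covering number is known in circuit complexity as the size of a DNF of parities, and Cohen and Shinkar [7] found its growth rate $(3/2)^n$ for the hardest symmetric functions. Our contribution is to show that this number governs continuous eigenvalue methods exactly.

## 2. Equivalent algebraic problems

We describe the methods and the covering problem in separate subsections.

### 2.1. Algebraic methods and their degree

An *algebraic method* is a system
$$\frac{dz}{dt}=F(A,z,w),\qquad G(A,z,w)=0,\qquad H(A,z,w)>0,\qquad y=Y(A,z,w),\tag{2.1}$$
where $F,G,H,Y$ are rational maps with real coefficients. These maps may depend on $n$ and on the task, and their sizes and degrees are unrestricted. The scalar $y$ is the *output*.

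The state $z$ lies in a nonsingular real algebraic set $M\subset\mathbb R^d$, to which $F$ is tangent. We assume that the orthogonal projector $P(z)$ onto the tangent space is polynomial in $z$. This holds for Euclidean spaces, spheres, Stiefel manifolds, manifolds of symmetric matrices with fixed spectrum, and their products.

The auxiliary vector $w$ has as many components as $G$ and may be absent. It allows square roots, absolute values and maxima in the formulas. For instance, $w=|h|$ is expressed for $h\ne0$ by $w^2=h^2$, $w>0$.

A point $\xi=(z,w,y)$ is a *sink* for $A$ if the following conditions hold:

- all the formulas are defined, $z\in M$, $F=0$, $G=0$, $H>0$ and $y=Y$;
- $G_w$ is nonsingular;
- the linearization $J=F_z-F_wG_w^{-1}G_z$, restricted to the tangent space, has all its eigenvalues in the open left half-plane.

The method *computes* a function $\varphi(A)$ if, for generic $A$, it has a sink and every sink has output $\varphi(A)$. Each sink attracts an open set. This requirement is therefore met whenever almost every trajectory converges to a sink with the right output.

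Let $E$ be the set of pairs $(A,\xi)$ such that $\xi$ is a sink for $A$.

**Lemma 2.1.** *There are finitely many real polynomials $\Phi_i,\Psi_j$ such that*
$$E=\{(A,\xi):\ \Phi_i(A,\xi)=0,\ \Psi_j(A,\xi)>0\ \text{ for all } i,j\}.\tag{2.2}$$
*Moreover, $\dim E\le\dim\mathcal S$.*

**Proof.** At an equilibrium, $J$ maps the tangent space into itself. The last condition on a sink thus says that $JP-(I-P)$ has all its eigenvalues in the open left half-plane. By the Routh–Hurwitz criterion [9], this holds exactly when $d$ fixed polynomials in the entries of that matrix are positive.

A condition $q\ne0$ can be written $q^2>0$, and $p/q>0$ can be written $pq>0$. Clearing denominators gives (2.2). The sinks for a given $A$ are isolated and form a semialgebraic set, so there are finitely many. The dimension bound follows. □

Let $Z$ be the complex Zariski closure of $E$. It has the same dimension as $E$ [2, Section 2.8]. Hence its fibre $Z_A$ over a generic complex symmetric matrix has a constant finite number $N$ of points. We call $N$ the *degree* of the method.

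The degree counts only the sinks and their algebraic conjugates. A lower bound on $N$ is therefore also a lower bound on the number of isolated complex equilibria.

**Lemma 2.2.** *If a method computes $\lambda_k$, then for generic complex $A$ each eigenvalue of $A$ is the output of exactly $N/n$ points of $Z_A$.*

**Proof.** The singular complex symmetric matrices are the matrices $BB^{\mathrm T}$ with $B\in\mathbb C^{n\times(n-1)}$, so they form an irreducible variety. Hence
$$V=\{(A,y):\det(A-yI)=0\}$$
is irreducible, of dimension $\dim\mathcal S$.

For some nonzero polynomial $\Delta$, the product $\Delta(A)\det(A-yI)$ vanishes on $E$, and so on $Z$. Thus every component of $Z$ with dense projection to the matrix space maps into $V$. The fibres of the union of these components have constant size outside a proper subvariety of $V$. That subvariety has dimension less than $\dim\mathcal S$, so it does not meet the fibre over a generic $A$. □

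**Example 1.** Let $B=A$ or $B=(A-aI)(A-bI)$, and take $c=2+\operatorname{tr}B^2$. The ODE of [10] is
$$\frac{dx}{dt}=-x+\frac vw,\qquad v=(1+2c)x-2Bx,\qquad w=\max(1,\|v\|).$$
For $\|v\|\neq1$, the scalar $w$ is determined by
$$(w-1)(w^2-v^{\mathrm T}v)=0,\qquad w>0,\qquad 2w^2>1+v^{\mathrm T}v.$$
Take $y=x^{\mathrm T}Bx$. For generic $A$ the sinks are the two unit eigenvectors for the least eigenvalue of $B$. Their conjugates are $\pm u_1,\dots,\pm u_n$, so the degree is $2n$.

**Example 2.** Let $M$ consist of the symmetric matrices $X$ with $k-1$ eigenvalues equal to $2$, one equal to $1$, and the rest equal to $0$. Brockett's flow [4] for minimizing $\operatorname{tr}(AX)$ has the sink $2\sum_{i<k}u_iu_i^{\mathrm T}+u_ku_k^{\mathrm T}$. With output $\operatorname{tr}(AX(2I-X))$ it computes $\lambda_k$, and its degree is $n\binom{n-1}{k-1}$.

The lower bounds of Section 3 use only Lemma 2.1. They therefore also hold for iterations $z\leftarrow F(A,z,w)$, with sinks replaced by fixed points whose linearization $J$ has spectral radius less than one. For this it suffices to apply the Routh–Hurwitz criterion to $(J-I)(J+I)^{-1}$.

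### 2.2. A covering problem

For $s\in\{\pm1\}^m$, let $|s|$ be the number of entries equal to $-1$. Under componentwise multiplication, $\{\pm1\}^m$ is the vector space $\mathbb F_2^m$.

A nonempty subset is *affine* if it contains the product of any three of its elements. Equivalently, it is the solution set of $m$ parity equations
$$\pm\prod_{l\in I}s_l=1,\qquad I\subset\{1,\dots,m\},\tag{2.3}$$
some of which may be trivial. An affine set with $2^j$ elements has $j$ coordinates that can be prescribed freely. In particular, it contains a vector with at least $j$ negative entries and a vector with at least $j$ positive entries.

Let $\operatorname{cov}(T)$ be the least number of affine sets whose union is exactly $T$, and put
$$\operatorname{cov}(m,r)=\operatorname{cov}\{s\in\{\pm1\}^m:|s|=r\}.$$
The following estimates are elementary (compare [7]).

**Lemma 2.3.** *Let $m\ge1$ and $\kappa=\min(r,m-r)$.*

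(i) $\binom mr2^{-\kappa}\le\operatorname{cov}(m,r)\le\big\lceil m\binom mr2^{-\kappa}\big\rceil$.

(ii) $\operatorname{cov}(m,r)=1$ *if and only if $r=0$, $r=m$ or $(m,r)=(2,1)$.*

(iii) $\operatorname{cov}\{s:|s|>0\}=m$.

**Proof.** (i) By the observation above, an affine set on which $|s|=r$ has at most $2^\kappa$ elements. This gives the lower bound.

An affine set of exactly this size is obtained by requiring opposite signs on $\kappa$ disjoint pairs of coordinates and fixing the others. After a random permutation of the coordinates, it contains a given vector with $|s|=r$ with probability $\delta=2^\kappa/\binom mr$. With $\lceil m/\delta\rceil$ independent copies, the expected number of uncovered vectors is at most $2^me^{-m}<1$.

(ii) The inequality $\binom m\kappa\le2^\kappa$ with $m\ge2\kappa$ forces $\kappa=0$ or $(m,\kappa)=(2,1)$. In these cases the set is affine.

(iii) The $m$ sets $\{s_l=-1\}$ suffice. Conversely, an affine set that misses $(1,\dots,1)$ lies in some set $\{\prod_{l\in I}s_l=-1\}$. Fewer than $m$ equations $\prod_{l\in I}s_l=1$ have a common solution other than $(1,\dots,1)$, and that solution is not covered. □

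The next lemma converts an eigenvalue count into the weight of a sign vector.

**Lemma 2.4.** *Let $e_0=1,e_1,\dots,e_m$ be the elementary symmetric functions of real numbers $d_1,\dots,d_m$, and suppose that no $e_l$ vanishes. Put $s_l=\operatorname{sign}(e_{l-1}e_l)$. Then exactly $|s|$ of the $d_j$ are negative.*

**Proof.** The polynomial $\prod_j(\tau+d_j)=\sum_le_l\tau^{m-l}$ has only real roots. Descartes' rule of signs therefore counts its positive roots exactly. □

## 3. Continuous methods of least degree

We first develop a tool for the lower bounds and a construction for the upper bounds. Both are then applied to the two problems.

### 3.1. Sign patterns in a cluster of eigenvalues

Fix an algebraic method of degree $N$. Let $\Delta$ be a nonzero real polynomial such that all the generic statements about this method hold wherever $\Delta(A)\ne0$.

Choose positive numbers $\omega_1,\dots,\omega_m$ that are linearly independent over $\mathbb Q$, and let $\Gamma$ be their rational span. Let $\mathbb K$ be the field of formal series $\sum c_\gamma t^\gamma$ with real coefficients and well-ordered support in $\Gamma$. A series is positive if its lowest term has a positive coefficient. Thus each $t^{\omega_j}$ is positive and smaller than every positive real number.

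The corresponding field $\mathbb K_{\mathbb C}$ with complex coefficients is algebraically closed [12], and so $\mathbb K$ is real closed. By the Tarski–Seidenberg principle [2, Chapter 5], every first-order statement that is true over $\mathbb R$ is true over $\mathbb K$. This applies to the inclusion $E\subset Z$, to the sizes of the fibres of $Z$, and to the existence and correctness of sinks. Sinks over $\mathbb K$ are defined by (2.2).

Let $A(\epsilon_1,\dots,\epsilon_m)$ be an affine family of real symmetric matrices on which $\Delta$ does not vanish identically. For $s\in\{\pm1\}^m$ put
$$A_s=A(s_1t^{\omega_1},\dots,s_mt^{\omega_m}),\qquad A_+=A_{(1,\dots,1)}.\tag{3.1}$$
Distinct monomials in the $\epsilon_j$ become distinct powers of $t$, so $\Delta(A_s)\ne0$. In particular, $Z_{A_+}$ has exactly $N$ points over $\mathbb K_{\mathbb C}$.

A homomorphism $\chi$ from $\Gamma$ to the unit circle has *type* $s$ if $\chi(\omega_j)=s_j$ for all $j$. Every type occurs, as is shown by
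$$\chi\Big(\sum_jq_j\omega_j\Big)=\exp\Big(\pi\sqrt{-1}\sum_{j:\,s_j=-1}q_j\Big).$$
Such a $\chi$ defines an automorphism of $\mathbb K_{\mathbb C}$,
$$\sigma_\chi\Big(\sum c_\gamma t^\gamma\Big)=\sum\chi(\gamma)c_\gamma t^\gamma,\tag{3.2}$$
which fixes $\mathbb C$ and sends $A_+$ to $A_s$.

For $\xi\in Z_{A_+}$, let $W(\xi)$ be the set of all $s$ such that $\sigma_\chi\xi$ is a sink for $A_s$ for some $\chi$ of type $s$. Define $W^+(\xi)$ and $W^-(\xi)$ in the same way, requiring in addition that this sink have positive or negative output, respectively.

**Lemma 3.1.**

(i) *Every sink for $A_s$ equals $\sigma_\chi\xi$ for some $\xi\in Z_{A_+}$ and some $\chi$ of type $s$. If either $\xi$ or $\sigma_\chi\xi$ has a real constant as its output, the two outputs agree.*

(ii) *Each of $W(\xi)$, $W^+(\xi)$ and $W^-(\xi)$ is empty or affine.*

**Proof.** (i) The variety $Z$ is defined over $\mathbb C$, so $\sigma_\chi$ maps $Z_{A_+}$ bijectively onto $Z_{A_s}$. The latter contains all the sinks for $A_s$. Both $\sigma_\chi$ and its inverse fix constants.

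(ii) The equations in (2.2) hold throughout $Z$. Hence $\sigma_\chi\xi$ is a sink exactly when $\sigma_\chi$ sends every coordinate of $\xi$ into $\mathbb K$ and every $\Psi_j(A_+,\xi)$ to a positive element. If some $\Psi_j(A_+,\xi)$ is zero, this never happens. Otherwise it amounts to a family of conditions of the forms
$$c\,\chi(\gamma)\in\mathbb R\qquad\text{and}\qquad c\,\chi(\gamma)>0,\tag{3.3}$$
where $c\neq0$ and $\gamma$ do not depend on $\chi$. A sign requirement on a nonzero output has the same form.

Suppose that $\chi_1,\chi_2,\chi_3$ satisfy these conditions. Then so does $\chi=\chi_1\chi_2^{-1}\chi_3$, because
$$c\,\chi(\gamma)=\frac{(c\,\chi_1(\gamma))\,(c\,\chi_3(\gamma))}{c\,\chi_2(\gamma)}.$$
The type of $\chi$ is the product of the three types. □

### 3.2. A continuous method for selection

Now we construct an ODE that selects, from a list of candidates, one that passes a given set of sign tests.

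Let $\mathcal B$ be one of the algebras
$$\mathbb R^L\qquad\text{or}\qquad\big(\mathbb R[\theta]/(\det(\theta I-A))\big)^L,$$
and let $N$ be its dimension, so that $N=L$ or $N=nL$. We use the standard basis in the first case and the monomial basis in the second. In these coordinates, products, inverses and the trace $\operatorname{Tr}$ of a multiplication operator are rational in $A$ and in the coordinates.

If $A$ has simple spectrum, evaluation at the eigenvalues identifies the second algebra with $\mathbb R^N$. In either case an element $x$ then has *components* $x_1,\dots,x_N$. Multiplication is componentwise, and $\operatorname{Tr}x=\sum_i x_i$. The components are used only in the analysis.

Let $\eta,h_1,\dots,h_m\in\mathcal B$ depend polynomially on $A$. Call an index $i$ *valid* if $h_{ji}>0$ for all $j$. Put
$$g_j=8N^2(h_j+h_j^{-1}).$$
When $h_{ji}\neq0$, the component $g_{ji}$ has the sign of $h_{ji}$ and satisfies $|g_{ji}|\ge16N^2$.

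The state consists of a line $[x]$ in $\mathcal B$ and of $v_1,\dots,v_m\in\mathcal B$. Write $\mu=x^2/\operatorname{Tr}(x^2)$.

*Dynamical system:*
$$\frac{dx}{dt}=\frac12\Big(\mu-\sum_jv_j^2\Big)x,\qquad\frac{dv_j}{dt}=-\frac12(1+g_j\mu)v_j.\tag{3.4}$$

*Output:*
$$y=\operatorname{Tr}(\mu\eta).\tag{3.5}$$

To put this in the form (2.1), represent $[x]$ by $X=xx^{\mathrm T}/x^{\mathrm T}x$ in the chosen basis. Then $\mu$ is rational in $A$ and $X$. An equation $\dot x=Tx$ becomes $\dot X=TX+XT^{\mathrm T}-2\operatorname{tr}(TX)X$.

The design borrows from replicator and predator–prey dynamics [11]. The weights $\mu_i$ compete with each other, and $v_{ji}$ acts as a predator that can grow only on a candidate that fails test $j$.

**Lemma 3.2.** *Suppose that $A$ has simple spectrum, that no $h_{ji}$ vanishes, and that a valid index exists. Then the sinks of (3.4) are exactly the points where all $v_j=0$ and $x$ is supported on a single valid index $i$. The output there is $\eta_i$. Almost every trajectory converges to one of these sinks.*

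**Proof.** At such a point, use the local coordinates $x_l/x_i$ for $l\ne i$, together with the $v_{jl}$. The linearization is diagonal, with entries $-1/2$ and $-(1+g_{ji})/2$. So the point is a sink. It remains to prove the last assertion, which also excludes any further sinks.

Put $\zeta_{ji}=v_{ji}^2$, $\zeta_i=\sum_j\zeta_{ji}$ and $\phi_i=\mu_i-\zeta_i$. Then $\mu_i\ge0$, $\sum_i\mu_i=1$, and
$$\dot\mu_i=\mu_i\Big(\phi_i-\sum_l\mu_l\phi_l\Big),\qquad\dot\zeta_{ji}=-(1+g_{ji}\mu_i)\zeta_{ji}.\tag{3.6}$$
The $\zeta_{ji}$ grow at most exponentially, so solutions exist for all $t\ge0$. After discarding a null set, we may assume that all $\mu_i(0)$ and $\zeta_{ji}(0)$ are positive. For valid $i$ we have $\zeta_i(t)\le\zeta_i(0)e^{-t}$.

*Step 1: invalid indices have small average weight.* Let $o$ be valid and $i$ invalid. Choose $j$ with $g:=-g_{ji}\ge16N^2$, and let $U(t)=\int_0^t\zeta_{ji}$. From (3.6),
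$$\frac d{dt}\log\frac{\mu_i}{\mu_o}\le1-\zeta_{ji}+\zeta_o.$$
Since $\mu_o\le1$ and $\zeta_o$ is integrable, $\mu_i\le c_1e^{t-U}$ for a constant $c_1$. Therefore
$$\dot\zeta_{ji}\le g\mu_i\zeta_{ji}\le gc_1e^t\,\dot Ue^{-U}.$$
As $\int_0^t\dot Ue^{-U}\le1$, integration gives $\zeta_{ji}(t)\le\zeta_{ji}(0)+gc_1e^t$. On the other hand,
$$\log\zeta_{ji}(t)=\log\zeta_{ji}(0)-t+g\int_0^t\mu_i.$$
Comparing the two relations, we obtain
$$\int_0^t\mu_i\le\frac{t}{8N^2}+O(1).\tag{3.7}$$

*Step 2: invalid indices die out.* Let $\rho$ be the total weight of the invalid indices, if there are any. By (3.7), $\rho<1/(4N)$ at arbitrarily large times. From (3.6) and the Cauchy–Schwarz inequality,
$$\frac d{dt}\log\frac\rho{1-\rho}\le\rho-\frac{1-\rho}N+\max_{i\text{ valid}}\zeta_i.$$
For large $t$, the right side is at most $-1/(4N)$ whenever $\rho\le1/(4N)$. Hence $\rho$ eventually stays below $1/(4N)$ and decays exponentially. By (3.6), all the $\zeta_{ji}$ then decay exponentially.

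*Step 3: one valid index remains.* Let $S=\sum_i\mu_i^2$. For some $c_2>0$,
$$\dot S=2\sum_i\mu_i(\mu_i-S)^2+O(e^{-c_2t}).$$
Since $S$ is bounded, the sum on the right is integrable. Its derivative is bounded, so it tends to zero. This sum vanishes only when $\mu$ is uniform on its support, and there are finitely many such $\mu$. The limit set of $\mu(t)$ is connected, so $\mu(t)$ converges.

The components of $x$ do not change sign. The trajectory therefore converges to one of finitely many equilibria, supported on valid indices. If the support has $r\ge2$ elements, the linearization has the eigenvalue $1/r>0$, as one sees from the equation for $\log(\mu_i/\mu_l)$ with $i,l$ in the support.

By the center-stable manifold theorem [16, Theorem III.7], trajectories that stay near such an equilibrium lie in a submanifold of positive codimension. The time-one map is a local diffeomorphism, so the initial points of all trajectories converging to it form a null set. □

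### 3.3. The $k$th eigenvalue

Now we are ready to prove the main result.

**Theorem 3.3.** *For $1\le k\le n$, the least degree of an algebraic method that computes $\lambda_k$ is*
$$n\cdot\operatorname{cov}(n-1,k-1).\tag{3.8}$$
*It is attained by a rational ODE without auxiliary equations such that, for generic $A$, almost every trajectory converges to a sink with output $\lambda_k$.*

**Proof.** Put $m=n-1$.

*Lower bound.* Take a real symmetric matrix with $\Delta\ne0$. Let $Q$ be an orthogonal matrix of its eigenvectors, and let $c$ be the eigenvalue of the first column. Then $\Delta$ does not vanish identically on the family
$$A(\epsilon)=Q\operatorname{diag}(c,\ c+\epsilon_1,\dots,\ c+\epsilon_m)Q^{\mathrm T}.$$
For the matrices (3.1),
$$\lambda_k(A_s)=c\iff|s|=k-1.\tag{3.9}$$

By Lemma 2.2, exactly $N/n$ points $\xi\in Z_{A_+}$ have output $c$. If $s\in W(\xi)$ for one of them, then $A_s$ has a sink with output $c$. Every sink is correct, so $|s|=k-1$ by (3.9).

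Conversely, if $|s|=k-1$, then $A_s$ has a sink, and its output is $c$. By Lemma 3.1(i), $s\in W(\xi)$ for one of these $N/n$ points. Their sets $W(\xi)$ thus have union exactly $\{|s|=k-1\}$. Lemma 3.1(ii) gives $N/n\ge\operatorname{cov}(m,k-1)$.

*Upper bound.* Let $W_1,\dots,W_L$ be affine sets with union $\{|s|=k-1\}$, where $L=\operatorname{cov}(m,k-1)$. Use the second algebra of Section 3.2. Its components are indexed by pairs $(\alpha,i)$ with $\alpha\le L$ and $i\le n$. Define polynomials $e_l$ in $A$ and $\theta$ by
$$\det(\tau I+A-\theta I)=\sum_{l=0}^ne_l\,\tau^{n-l}.$$
At $\theta=\lambda_i$, the values $e_0,\dots,e_m$ are the elementary symmetric functions of the numbers $\lambda_j-\lambda_i$, $j\ne i$. For $l\le m$, the product of the values of $e_l$ over all $i$ is a nonzero symmetric polynomial in the eigenvalues. So none of these values vanishes for generic $A$.

Write $W_\alpha$ by $m$ equations of the form (2.3). In the $\alpha$th factor of $\mathcal B$, let $h_j$ be the left side of the $j$th equation with $s_l$ replaced by $e_{l-1}e_l$. Put $\eta=\theta$ in every factor.

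The index $(\alpha,i)$ is valid exactly when the sign vector of Lemma 2.4 at $\lambda_i$ belongs to $W_\alpha$. That vector has weight $i-1$. Hence every valid index has $i=k$, and at least one valid index exists. Lemma 3.2 shows that (3.4) computes $\lambda_k$ and converges from almost every starting point.

For generic $A$, every sink satisfies the following algebraic conditions:

- all $v_j=0$;
- $X$ is symmetric, has trace one, and is supported in one of the $L$ factors;
- multiplication by $\theta$ acts on the columns of $X$ as the scalar $y$.

For a complex $A$ with simple spectrum these conditions have at most $nL$ solutions. So the degree is at most $nL$. □

By Lemma 2.3(i), the degree (3.8) equals
$$n\binom{n-1}{k-1}2^{-\min(k-1,\,n-k)}$$
within a factor of $n$. This and Example 2 give the entries for $\lambda_k$ in Table 1. The exponential rate is largest near $k=n/3$ and $k=2n/3$. For the median, the least degree is roughly the square root of the degree of Brockett's flow.

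The matrices on which a method has no sink, or has a wrong one, form a semialgebraic set. If that set had empty interior, it would lie in a hypersurface. Thus any method of degree less than (3.8) fails on an open set of matrices.

The exponential growth does not come from demanding an exact eigenvalue. Even finding a point that splits the spectrum requires it.

**Theorem 3.4.** *Let $r$ be an integer with $0\le 2r<n$. Suppose that for generic $A$ an algebraic method has a sink, and that every sink satisfies $\lambda_{r+1}\le y\le\lambda_{n-r}$. Then its degree is at least $2^r$.*

**Proof.** Take $m=n$ and $A(\epsilon)=Q\operatorname{diag}(\epsilon)Q^{\mathrm T}$, with $Q$ as before. For each $\xi\in Z_{A_+}$ take the two sets $W^\pm(\xi)$, or the single set $W(\xi)$ if the output of $\xi$ is zero. By Lemma 3.1, we obtain at most $2N$ affine sets that cover $\{\pm1\}^n$.

Suppose that one of them has at least $2^{n-r}$ elements. It then contains an $s$ with at least $n-r$ negative entries, for which $\lambda_{n-r}(A_s)<0$. It also contains an $s'$ with at least $n-r$ positive entries, for which $\lambda_{r+1}(A_{s'})>0$. All outputs for $A_s$ are negative and all outputs for $A_{s'}$ are positive. This is impossible, since the set was defined by a single sign of the output.

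Each set therefore has at most $2^{n-r-1}$ elements, and $2N\ge2^{r+1}$. □

### 3.4. Eigenvalues in an interval

The same two arguments settle every question that depends only on the count (1.2).

**Theorem 3.5.** *Let $a<b$ and $\varphi:\{0,\dots,n\}\to\mathbb R$. For each value $c$ of $\varphi$, put $T_c=\{s\in\{\pm1\}^n:\varphi(|s|)=c\}$. The least degree of an algebraic method that computes $\varphi(\nu(A))$ is*
$$\sum_c\operatorname{cov}(T_c).\tag{3.10}$$
*It is attained by a rational ODE that, for generic $A$, converges to a sink from almost every starting point.*

**Proof.** For the lower bound, take $m=n$ and $A(\epsilon)=bI+Q\operatorname{diag}(\epsilon)Q^{\mathrm T}$. Then $\nu(A_s)=|s|$. By Lemma 3.1(i) and the correctness of the sinks, the sets $W(\xi)$ for which $\xi$ has output $c$ have union exactly $T_c$. By Lemma 3.1(ii), there are at least $\operatorname{cov}(T_c)$ such points $\xi$. Summing over $c$ gives the bound.

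For the upper bound, collect minimal covers of all the $T_c$ into one list $W_1,\dots,W_L$, and take $\mathcal B=\mathbb R^L$. Let $e_l$ be the elementary symmetric functions of the eigenvalues of $(A-aI)(A-bI)$. These are nonzero polynomials in $A$. For generic $A$, the sign vector of Lemma 2.4 has weight $\nu(A)$.

Define the $h_j$ as in the proof of Theorem 3.3, and put $\eta_\alpha=c$ when $W_\alpha\subset T_c$. A valid index exists, and every valid $\alpha$ has $\eta_\alpha=\varphi(\nu(A))$. So Lemma 3.2 applies. The sinks belong to a list of $L$ points that does not depend on $A$, and the degree is at most $L$. □

If $\varphi$ is the indicator of $\nu>0$, Lemma 2.3(iii) shows that (3.10) equals $n+1$. If $\varphi(\nu)=\nu$, Lemma 2.3(i) and the binomial theorem give
$$(3/2)^n\le\sum_{r=0}^n\operatorname{cov}(n,r)\le2n(3/2)^n+n+1.\tag{3.11}$$

The interior method of [10] reports an eigenvalue in the interval by a negative output. For any method that reports in this way, the sets $W^-(\xi)$ have union $\{|s|>0\}$, so its degree is at least $n$. Both methods of Example 1 are therefore optimal apart from the factor of two that comes from the sign of the eigenvector.

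## 4. Methods built from a few eigenvectors

In most practical methods, an equilibrium consists of some eigenvectors together with a few scalars, such as shifts, multipliers or interval endpoints. We now apply our results to this situation.

### 4.1. Algebraic methods

**Corollary 4.1.** *Suppose that an algebraic method computes $\lambda_k$. Suppose also that, for generic $A$, every sink is a fixed rational function of $A$, of $p\ge1$ distinct projectors $u_iu_i^{\mathrm T}$, and of $q\ge0$ scalars. Assume that the scalars form a nonsingular solution of $q$ fixed polynomial equations of degree at most $D$, whose coefficients are polynomial in $A$ and those projectors. Then*
$$(n-1)^{p-1}D^q\ge\operatorname{cov}(n-1,k-1).\tag{4.1}$$
*In particular:*

(i) *A method with $p=1$ and $q=0$ exists if and only if $k=1$, $k=n$ or $(n,k)=(3,2)$.*

(ii) *For fixed $k,q,D$ and all sufficiently large $n$, we must have $p\ge k$.*

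(iii) *For the median eigenvalue and $p=1$, we must have $q\log_2D\ge n/2-O(\log n)$.*

**Proof.** A complex matrix with simple spectrum has at most $n(n-1)^{p-1}$ ordered $p$-tuples of distinct spectral projectors. For each tuple, Bézout's theorem allows at most $D^q$ nonsingular solutions. The generic sinks thus lie in a constructible set with at most $n(n-1)^{p-1}D^q$ points over each $A$.

Passing to the closure adds a set of dimension less than $\dim\mathcal S$, which misses the generic fibre. So the degree obeys the same bound, and Theorem 3.3 gives (4.1).

The necessary conditions now follow from Lemma 2.3. For existence in (i), use the gradient flow of $x^{\mathrm T}Bx/x^{\mathrm T}x$ on projective space, with the Rayleigh quotient of $A$ as output. Take $B=A$ for $k=1$ and $B=-A$ for $k=n$. For $(n,k)=(3,2)$, take $B=(A-\tfrac13(\operatorname{tr}A)I)^2$. This works because the middle one of three distinct numbers is the closest to their mean. □

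Example 2 shows that (ii) is sharp. The exceptional case in (i) uses the interior merit function of [10] with $a=b=\operatorname{tr}A/3$. For $n\ge4$, no rational rule for choosing $a$ and $b$ from $A$ makes that merit function select a fixed interior index for generic $A$.

### 4.2. Smooth merit functions

For merit functions, the restriction on the number of vectors holds without algebraic formulas and without nondegeneracy of the minimizer.

Let $f(A,X)$ be defined for $A$ near $0$ and for $n\times p$ matrices $X$ with orthonormal columns. Assume that changing the sign of a column does not change $f$. For $A$ with simple spectrum, call $X$ an *eigenframe* if its columns are eigenvectors. Call it *correct* if, in addition, its first column is $\pm u_k$.

Let $\delta(A)$ be the minimum of $f$ over the incorrect eigenframes minus its minimum over the correct ones. Let $\operatorname{gap}(A)=\min_i(\lambda_{i+1}-\lambda_i)$.

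**Theorem 4.2.** *Suppose that one of the following holds for all $A$ near $0$ with simple spectrum.*

(a) *For each $X$, the function $f(\cdot,X)$ is real analytic near $0$, and $\delta(A)>0$.*

(b) *For each $X$, the function $f(\cdot,X)$ is $C^\infty$ near $0$, and $\delta(A)\ge\operatorname{gap}(A)^\beta$ for a constant $\beta>0$.*

*Then $(n-1)^{p-1}\ge\operatorname{cov}(n-1,k-1)$. In particular, $p=1$ is possible only if $k=1$, $k=n$ or $(n,k)=(3,2)$.*

**Proof.** Put $m=n-1$ and $A=\operatorname{diag}(0,\epsilon_1,\dots,\epsilon_m)$. We substitute $\epsilon_j=s_jt^{\omega_j}$, where $t$ is now a small positive real number. Then $\operatorname{gap}(A)\ge\frac12t^{\max_j\omega_j}$.

Up to signs, the eigenframes consist of coordinate vectors. Call such a frame *central* if its first column is the first coordinate vector. There are at most $(n-1)^{p-1}$ central frames, and they are the correct ones exactly when $|s|=k-1$.

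For a central $X$ and a noncentral $X'$, consider
$$g_{X,X'}(\epsilon)=f(A,X')-f(A,X).$$
If its Taylor series at $0$ is nonzero, a unique term $c\,\epsilon^\alpha$ minimizes $\alpha\cdot\omega$. Taylor's theorem then gives
$$g_{X,X'}=c\,s^\alpha\,t^{\alpha\cdot\omega}(1+o(1)).\tag{4.2}$$
If the series is zero, then $g_{X,X'}$ vanishes near $0$ in case (a), and decays faster than every power of $t$ in case (b).

Let $W_X$ be the set of $s$ such that, for every noncentral $X'$, the series is nonzero and $c\,s^\alpha>0$. These are parity conditions, so $W_X$ is empty or affine.

If $s\in W_X$, then by (4.2) the best eigenframe is central for small $t$. Since $\delta(A)>0$, it is also correct. Hence $|s|=k-1$.

Conversely, let $|s|=k-1$. Along some sequence $t\to0$, one central frame $X$ is always a best eigenframe. Along this sequence $g_{X,X'}\ge\delta(A)$ for every noncentral $X'$. Under either hypothesis this excludes a zero Taylor series, and (4.2) gives $s\in W_X$.

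The sets $W_X$ thus have union exactly $\{|s|=k-1\}$, which proves the inequality. The last assertion follows from Lemma 2.3(ii). □

Some lower bound on $\delta(A)$ is needed in case (b). Let $\operatorname{disc}A=\prod_{i<j}(\lambda_i-\lambda_j)^2$. The function $\exp(-1/\operatorname{disc}A)\,\|(A-\lambda_kI)x\|^2$, extended by zero, is smooth and singles out $\pm u_k$ whenever the spectrum is simple.

## 5. Conclusions

In this paper, the least degree of an algebraic continuous method has been determined for each eigenvalue of a symmetric matrix and for each function of the number of eigenvalues in an interval. The two tasks solved by Golub and Liao have degree linear in $n$. Computing an eigenvalue whose index is proportional to $n$ from both ends, splitting the spectrum there, and counting the eigenvalues in an interval all have exponential degree. This holds however many variables are used, and with or without a merit function.

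The degree measures algebraic complexity and is not a bound on running time. The lower bounds come from tightly clustered spectra, so they do not exclude methods tuned to a known gap. Nor do they apply to methods that need a good starting point. Apart from Theorem 4.2, they concern exponentially stable equilibria only.

The system (3.4) shows that the bounds are exact, but it can have exponentially many variables and is not proposed for computation. We have not constructed a merit function for it. Whether the degree (3.8) can always be attained by a gradient flow remains open.
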